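# A Square-Root Law for Scenario Bundling in Branch-and-Bound for Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive hedging based branch-and-bound keeps its convex nodal relaxations decomposable by never coupling the recourse variables of different scenarios. We study how much smaller its tree can become if a branching may couple the integer recourse variables of $w$ scenarios. For two-stage problems with $S$ equally likely scenarios and Lipschitz recourse costs, a tree with $N$ leaves improves on the relaxed-recourse bound by $O(\sqrt w\,\ln N/S)$. If the coupled scenarios form disjoint bundles, the factor $\sqrt w$ drops to $\sqrt{w/\ln w}$. A family of linear problems attains the latter bound, including its leading constant, in the limit of large bundles, small improvements and many scenarios. Branching on continuous recourse variables and separate integer solves of the scenarios lie outside our model.

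**Keywords.** mixed-integer stochastic convex programming; branch-and-bound; scenario bundling; sparse disjunctions; discrepancy.

## 1. Introduction

Many planning models contain discrete decisions that are taken after uncertain data have been observed. Once the uncertainty is replaced by a sample, every scenario contributes its own integer variables, and the resulting mixed-integer stochastic program is usually approached by decomposition.

Dual decomposition (Carøe and Schultz, 1999) bounds each branch-and-bound node through mixed-integer scenario subproblems. The PH-BAB framework of Atakan and Sen (2018) instead solves *convex* nodal relaxations with the Progressive Hedging (PH) algorithm of Rockafellar and Wets (1991). Its nodes are cheap, but its lower bound rises slowly once it has to branch on recourse variables (see their §5.5). Atakan and Sen name better branching rules among the possible enhancements. Scenario bundling offers a natural candidate. When PH treats groups of scenarios as single subproblems (Gade et al., 2016), a disjunction can involve a whole group without harming the decomposition.

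General disjunctions can shorten a tree dramatically, although they also require large trees on some instances (Dadush and Tiwari, 2020; Dey et al., 2023; Gläser and Pfetsch, 2023). The work closest to ours is that of Basu et al. (2022). For a particular problem with $n$ binary variables, they show that disjunctions on at most $w$ variables require $\Omega(2^{n/2w})$ nodes. For stochastic programs, Dey et al. (2018) analyze the strength of sparse cuts, and Dey et al. (2026) bound the trees of dual decomposition on random instances. To our knowledge, the following question has not been answered:

> *By how much can a tree of convex relaxations shrink if each branching may involve $w$ scenarios rather than one?*

We consider problems of the form

$$\min\Big\{F(x,y)=\frac1S\sum_{s=1}^S\varphi_s(x,y_s)\ \Big|\ x\in\mathbb R^{n_r}\times\mathbb Z^{n_z},\ y_s\in\mathbb Z^m\ \ \forall s\Big\}.\tag{$\mathcal P$}$$

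Here $x$ is the first-stage decision and $y_s$ collects the integer recourse variables of scenario $s$. The convex function $\varphi_s$ is the cost of that scenario after its continuous recourse variables have been optimized. It equals $+\infty$ where the constraints cannot be met.

Informally, let $\bar z$ be the bound obtained by relaxing the integrality of the recourse, and let $L$ be the scale of the recourse costs. Both are defined in assumption **A1** below. We seek the number $N$ of leaves needed to certify the bound $\bar z+\delta L$. The answer involves the function

$$H_w(\delta)=\begin{cases}\delta\sqrt{8\ln w/w}&\text{if }2\delta^2\le \ln w/w,\\[2pt] 2\delta^2+\ln w/w&\text{otherwise.}\end{cases}$$

Our contributions are as follows.

- For every problem satisfying **A1**, convex disjunctions on $w$ scenarios require $\ln N\ge\delta S/(64\sqrt w)$. The disjunctions may overlap, and may have any coefficients and any number of terms. An argument of the type used by Basu et al. (2022) gives only the order $\delta S/w$.

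- If the disjunctions respect disjoint bundles of at most $w$ scenarios, then $\ln N\ge(1-o(1))\,S\,H_w(\delta)$ as $w\to\infty$, uniformly over all such problems.

- For a class of problems with kinked recourse costs, we construct bundled trees that use only split disjunctions. On a family of linear problems they attain $\ln N=(1+o(1))\,S\,H_w(\delta)$, as $w\to\infty$ and $\delta\to0$ with $S$ sufficiently large.

The paper is organized as follows. In §2 we define the trees and reduce the question to one about distances. In §3 we treat overlapping disjunctions, and in §4 we specialize to bundles. The construction is given in §5, and §6 concludes.

## 2. Trees of Bounded Width

**The Model** A node $\sigma$ is described by the set $Q^\sigma$ of points $(x,y)$ that satisfy its branching constraints. Its nodal relaxation has the value $z(\sigma)=\inf_{Q^\sigma}F$.

To branch, we choose a set $A$ of scenarios and create finitely many children. Each child receives an additional closed convex constraint on $(x,y_A)$, where $y_A=(y_s)_{s\in A}$. We only require that every feasible solution of $\mathcal P$ in $Q^\sigma$ belongs to some child. The choice $A=\emptyset$ covers any first-stage branching, including no-good disjunctions and branching on continuous first-stage variables. A branching with a single child is a cut in $(x,y_A)$.

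A finite tree $\mathcal T$ has *width* $w\ge1$ if every chosen set has $|A|\le w$. It is *$w$-bundled* if, in addition, any two sets chosen on the same root-to-leaf path are equal or disjoint. A fixed partition of the scenarios is a special case. Once nonanticipativity is dualized, each node of a $w$-bundled tree separates into subproblems of at most $w$ scenarios.

We write $N$ for the number of leaves, fathomed or not, and $z(\mathcal T)$ for the least value of $z(\sigma)$ over the leaves.

*Remark 1.* On two-stage problems, Algorithms 2 and 3 of Atakan and Sen (2018) build 1-bundled trees. Their Lagrangian bounds never exceed $z(\sigma)$, so our lower bounds apply however accurately the nodes are solved. Their Algorithm 5 leaves the model when it solves the integer scenario subproblems separately. Disjunctions and cuts on continuous recourse variables are also excluded, except for those cuts that are built into $\varphi_s$ from the start.

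Our lower bounds use one assumption.

**A1.** There are a point $\bar x\in\mathbb R^{n_r}\times\mathbb Z^{n_z}$, finite sets $\Omega_s\subset\mathbb Z^m$, points $\bar y_s\in\operatorname{conv}\Omega_s$ and a number $L>0$ with the following property. Each $\varphi_s(\bar x,\cdot)$ is finite and Lipschitz on $\operatorname{conv}\Omega_s$ in some norm, and its Lipschitz constant times the diameter of $\Omega_s$ is at most $L$. We put $\bar z=F(\bar x,\bar y)$.

The linear and quadratic server location problems in Atakan and Sen (2018) satisfy **A1**. There, $\Omega_s$ is the set of client assignments, and the overflow variables keep the cost finite on its convex hull. One may take $\bar z$ to be the optimal value with second-stage integrality dropped.

**Reduction to a Distance Problem** Let $\Delta$ be the product of the probability simplices on $\Omega_1,\dots,\Omega_S$. We identify $\Omega=\prod_s\Omega_s$ with the vertices of $\Delta$. For $p\in\Delta$, let $y(p)$ be the vector of means of $p_1,\dots,p_S$. Under $\mathbb P_p$, the random vertex $\omega$ has independent components with laws $p_s$.

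Fix $\nu\in\Delta$ with $y(\nu)=\bar y$, and define

$$d(p)=\sum_s\tfrac12\|p_s-\nu_s\|_1 .$$

The law $p_s$ is obtained from $\nu_s$ by moving a mass of $\frac12\|p_s-\nu_s\|_1$ within $\Omega_s$. Hence **A1** gives $F(\bar x,y(p))\le\bar z+L\,d(p)/S$.

Associate with each node the compact convex set $C^\sigma=\{p\in\Delta\mid(\bar x,y(p))\in Q^\sigma\}$. Every $(\bar x,\omega)$ is feasible, so the sets $C^\sigma$ of the leaves cover $\Omega$. Moreover,

$$z(\mathcal T)\ge\bar z+\delta L\quad\Longrightarrow\quad d(p)\ge\delta S\ \text{ for every leaf }\sigma\text{ and every }p\in C^\sigma.\tag{1}$$

A *test* is a family $a$ of functions $a_s:\Omega_s\to[0,1]$. We write $a\cdot p=\sum_s\sum_v a_s(v)p_s(v)$, so that $d(p)=\max_a a\cdot(p-\nu)$. By the minimax theorem, each nonempty compact convex set $C\subseteq\Delta$ has a test $a$ with

$$a\cdot(p-\nu)\ge\min_C d\qquad\forall p\in C.\tag{2}$$

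**Two Elementary Bounds** We repeatedly use the lemma of Hoeffding (1963): a centered random variable $Z$ with range of length at most one satisfies $\mathbb E e^{tZ}\le e^{t^2/8}$. Together with (1) and (2), it gives $\mathbb P_\nu(\omega\in C^\sigma)\le e^{-2\delta^2S}$ for each leaf. Therefore, for trees of any width and $\delta>0$,

$$z(\mathcal T)\ge\bar z+\delta L\quad\Longrightarrow\quad\ln N\ge2\delta^2S.\tag{3}$$

Alternatively, in the spirit of Basu et al. (2022), one can descend the tree and fix all of $\omega_A$ whenever no child contains all the remaining vertices. This can be done so that the number of leaves halves, which gives $\log_2N\ge\delta S/w$. When $1\ll w\ll\delta^{-2}$, both bounds miss the true exponent by an unbounded factor.

## 3. A Lower Bound for Overlapping Disjunctions

Call $C\subseteq\Delta$ *$w$-local* if it is defined by finitely many closed convex constraints, each involving at most $w$ of the components $p_s$. In a tree of width $w$, every $C^\sigma$ is $w$-local. Such sets obey a tail bound in which the number of scenarios does not appear.

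**Proposition 1.** *Let $\nu\in\Delta$ be arbitrary and let $C$ be $w$-local. Suppose that a test $a$ satisfies $a\cdot(p-\nu)\ge t$ for all $p\in C$. Then*

$$\mathbb P_\nu(\omega\in C)\le\exp\Big(-\frac{t}{64\sqrt w}\Big).$$

The idea is to look at $\omega$ only where its conditional law violates a constraint. Exposing $w$ components moves the test by about $\sqrt w$, and it should show that $\omega\notin C$ with constant probability. The small steps below are needed because the second claim can fail for skewed laws.

*Proof.* Assume $C\ne\emptyset$. We expose $\omega$ through questions about its individual components. The conditional law of $\omega$ is then always a product, which we denote by $p\in\Delta$. Initially $p=\nu$. Let $X=a\cdot(p-\nu)$.

The questions are grouped in rounds. If $p\in C$ at the start of a round, we stop. Otherwise $p$ violates a constraint on some set $A$ with $|A|\le w$. Separation gives an affine function $h(q)=h_0+\sum_{s\in A}h_s\cdot q_s$ with $h(p)>0$ and $h\le0$ on $C$. Let

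$$c(p)=\max\{h_s(v)-h_s(v')\mid s\in A,\ v,v'\in\operatorname{supp}p_s\}.$$

The function $h$ is fixed during the round, so $c(p)$ cannot increase. The round ends as soon as $h(p)\le0$. Until then we take one of two steps.

- *Small step*, if $h(p)<c(p)$. Choose $s$ attaining $c(p)$, and $v\in\operatorname{supp}p_s$ maximizing $|h_s(v)-h_s\cdot p_s|$. Ask whether $\omega_s=v$.
- *Large step*, if $h(p)\ge c(p)$. Expose $\omega_A$. If $h(\omega)>0$, abort the whole process.

Every step that does not abort shrinks a support, so the process has bounded length.

During a round, let $r=\min\{2,h(p)/c(p)\}$, with $r=2$ if $c(p)=0$, and let $U=r+r^2\le6$. Between rounds, let $U=0$. Put $\lambda=1/(64\sqrt w)$ and $\kappa=1/256$. Define

$$V=\exp(\lambda X-\kappa U),$$

with $V=0$ after an abort. We claim that $V$ is a supermartingale. Starting a round can only decrease $V$, so it suffices to examine the two steps.

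*Small step.* Here $0<r<1$. Let $I$ be the indicator of $\omega_s=v$, and let $f=p_s(v)$. The increment of $X$ is $b(I-f)$, and the increment of $h$ divided by the current $c(p)$ is $\xi=b'(I-f)$, for constants $|b|,|b'|\le1$. By the choice of $v$, we have $|\xi|\ge1/2$ when $I=1$. Hence $\mathbb E\xi^2\ge f/4$.

The new value of $U$ is at least $(r+\xi)+(r+\xi)^2$. If $r+\xi>0$, this holds because $c(p)$ does not increase and $r+\xi<2$. If $r+\xi\le0$, it holds because $r+\xi>-1$ makes the expression nonpositive. Thus $V$ is multiplied by at most $e^Y$, where

$$Y=\lambda b(I-f)-\kappa\big((1+2r)\xi+\xi^2\big).$$

We have $\mathbb EY\le-\kappa f/4=-f/1024$ and $|Y|\le(\lambda+4\kappa)|I-f|\le|I-f|/32$. Therefore $\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2\le1$.

*Large step.* The variable $Z=h(\omega)-h(p)$ is a sum of independent centered terms, each bounded in absolute value by $c(p)\le h(p)$. Let $\theta$ be its standard deviation. The process aborts when $Z>-h(p)$.

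If $\theta\le h(p)$, Cantelli's inequality shows that this has probability at least $1/2$. If $\theta>h(p)$, then $\mathbb EZ^4\le3\theta^4+c(p)^2\theta^2\le4\theta^4$. Hölder's inequality gives $\mathbb E|Z|\ge\theta^3/(\mathbb EZ^4)^{1/2}\ge\theta/2$, so $\mathbb E\max(Z,0)\ge\theta/4$. The Cauchy–Schwarz inequality then gives $\mathbb P(Z>0)\ge1/16$. (Estimates of this kind appear in Feige, 2006.)

In both cases the process survives with probability at most $15/16$. By Cauchy–Schwarz and Hoeffding's lemma, $V$ is multiplied in expectation by at most

$$e^{6\kappa}\,(15/16)^{1/2}\,e^{\lambda^2w/4}\le\exp\Big(\frac6{256}-\frac1{32}+\frac1{16384}\Big)<1.$$

This proves the claim, so the final value of $V$ has expectation at most one. If $\omega\in C$, the process never aborts. It then stops with $p\in C$ and $V\ge e^{\lambda t}$, and Markov's inequality completes the proof. ∎

**Theorem 1.** *Consider problem $\mathcal P$ satisfying **A1**, and let $\delta>0$. Every tree of width $w$ with $z(\mathcal T)\ge\bar z+\delta L$ satisfies*

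$$\ln N\ge\frac{\delta S}{64\sqrt w}.$$

*Proof.* By (1), (2) and Proposition 1, each leaf has $\mathbb P_\nu(\omega\in C^\sigma)\le\exp(-\delta S/(64\sqrt w))$. The leaves cover $\Omega$. ∎

*Remark 2.* The argument also gives a proximity statement for deterministic integer programs. Take any $\bar y\in\mathbb R^n$ and any tree of split disjunctions with at most $w$ nonzero coefficients each. Then the branching constraints of some leaf are satisfied by a point within $\ell_1$-distance $64\sqrt w\ln N$ of $\bar y$, whatever the dimension $n$. To see this, take $\Omega_s=\{\lfloor\bar y_s\rfloor,\lceil\bar y_s\rceil\}$.

## 4. A Sharp Lower Bound for Bundled Trees

Theorem 1 uses only the fact that the leaves cover $\Omega$. For bundled trees we gain a further factor of order $\sqrt{\ln w}$, because each bundle has to be covered separately.

For a set $A$ of scenarios, let $\Omega_A$ and $\Delta_A$ be the corresponding partial products. For nonempty $E\subseteq\Omega_A$, define

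$$D(E)=\min\Big\{\sum_{s\in A}\tfrac12\|p_s-\nu_s\|_1\ \Big|\ p\in\operatorname{conv}E\subseteq\Delta_A\Big\}.$$

As in the abstract model of Le Bodic and Nemhauser (2017), we measure a disjunction by an exponential sum of the gains of its terms.

**Proposition 2.** *For each $\beta\in(0,1)$ there is $w_1(\beta)$ with the following property. Let $w\ge w_1(\beta)$, $0<\mu\le\ln w/\sqrt w$, and $n=|A|\le w$. If the nonempty sets $E_1,\dots,E_M$ cover $\Omega_A$, then*

$$\sum_{j=1}^M e^{-(1-\beta)\mu D(E_j)}\ \ge\ \min\big\{1,\ w^{1-\beta}e^{-\mu^2n/8}\big\}.\tag{4}$$

A union bound gives (4) without the factor $w^{1-\beta}$. That factor is the same saving as in the discrepancy theorem of Spencer (1985). Our proof follows the partial coloring approach (see Lovett and Meka, 2015). It combines the product estimator of Raghavan (1988) with a second-order argument of the kind used by Levy et al. (2017) and Pesenti and Vladu (2023). The multilinearity of the estimator lets us keep the exact constant $1/8$.

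*Proof.* Write $\lambda=(1-\beta)\mu$ and $d_j=D(E_j)$, and suppose that (4) fails. Then $\sum_je^{-\lambda d_j}<1$, so every $d_j$ is positive. Working in $\Delta_A$, use (2) to choose tests $a_j$ with $a_j\cdot(\omega-\nu)\ge d_j$ on $E_j$. We will find a vertex that violates all of these inequalities, contrary to the covering assumption.

*Step 1: a point with few tight constraints.* Let

$$P=\{p\in\Delta_A\mid a_j\cdot(p-\nu)\le(1-\beta)d_j\ \ \forall j\}.$$

This polytope contains $\nu$. Define $G=\sum_jG_j$, where

$$G_j(p)=e^{-\lambda d_j-\mu a_j\cdot\nu}\prod_{s\in A}\sum_{v\in\Omega_s}p_s(v)\,e^{\mu a_{js}(v)}.$$

By Hoeffding's lemma and the failure of (4), we have $G(\nu)<w^{1-\beta}$.

Let $p$ minimize $\Psi(p)=\ln G(p)-\|p\|_2^2/w$ over $P$. Since $0\le\|p\|_2^2\le w$ on $\Delta_A$, we get $G(p)\le e\,w^{1-\beta}$. If constraint $j$ is tight at $p$, Jensen's inequality gives $G_j(p)\ge1$. The number $T$ of tight constraints is therefore at most $e\,w^{1-\beta}$.

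*Step 2: this point is almost a vertex.* Let $B$ be the set of $s$ for which $p_s$ is not a point mass. For each $s\in B$, choose distinct $v_s,v_s'\in\operatorname{supp}p_s$. For $t\in\mathbb R^B$, let $p(t)$ arise by moving mass $t_s$ from $v_s'$ to $v_s$. Then

$$G_j(p(t))=G_j(p)\prod_{s\in B}(1+t_sg_{js}),\qquad|g_{js}|\le e^\mu-1\le2\mu,$$

where we used $\mu\le1$. The Hessian of $G(p(t))$ at $t=0$ is

$$K=\sum_jG_j(p)\big(g_jg_j^\top-\operatorname{diag}(g_{js}^2)\big).$$

It has zero trace and satisfies $K\succeq-4\mu^2G(p)I$.

Let $R\subseteq\mathbb R^B$ be the subspace of directions that preserve all tight constraints. Then $\dim R^\perp\le T$. The trace of $K$ on $R$ is the negative of its trace on $R^\perp$, and so is at most $4\mu^2G(p)T$.

The Hessian of $\Psi(p(t))$ at $t=0$ is at most $K/G(p)-(4/w)I$ in the semidefinite order. It is positive semidefinite on $R$, because $p(t)\in P$ for all small $t\in R$. Taking traces on $R$ gives $0\le4\mu^2T-(4/w)\dim R$. Consequently,

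$$|B|\le T(1+\mu^2w)\le e\,w^{1-\beta}(1+\ln^2w).$$

It follows that $\mu^2|B|\le e\,w^{-\beta}(1+\ln^2w)\ln^2w$. We choose $w_1(\beta)$ so that this is at most $(\beta/64)^2$ for all $w\ge w_1(\beta)$.

*Step 3: rounding the rest.* If $B=\emptyset$, then $p$ is the required vertex. Otherwise, draw $\omega$ from $\mathbb P_p$. Only its components in $B$ are random. Proposition 1, applied to these components with center $p$ and width $|B|$, gives

$$\mathbb P_p\big(a_j\cdot(\omega-p)\ge\beta d_j\big)\le\exp\Big(-\frac{\beta d_j}{64\sqrt{|B|}}\Big)\le e^{-\lambda d_j}.$$

These probabilities sum to less than one. Hence some $\omega$ satisfies $a_j\cdot(\omega-\nu)<\beta d_j+(1-\beta)d_j=d_j$ for all $j$. ∎

**Theorem 2.** *For each $\eta\in(0,1)$ there is $w_0(\eta)$ with the following property. Consider problem $\mathcal P$ satisfying **A1**, and let $w\ge w_0(\eta)$ and $\delta>0$. Every $w$-bundled tree with $z(\mathcal T)\ge\bar z+\delta L$ satisfies*

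$$\ln N\ge(1-\eta)\,S\,H_w(\delta).$$

*In particular, every $w$-bundled tree satisfies*

$$z(\mathcal T)\le\bar z+\frac{L}{1-\eta}\sqrt{\frac{w}{8\ln w}}\ \frac{\ln N}{S}.$$

*Proof.* Let $\tau=\ln w/w$. The second statement follows from the first, since $H_w(\delta)\ge\delta\sqrt{8\tau}$. If $2\delta^2\ge\tau/\eta$, the first statement follows from (3). We therefore assume $2\delta^2<\tau/\eta$, and set

$$\beta=\frac\eta3,\qquad\mu_0=\max\{\sqrt{8\tau},4\delta\},\qquad\mu=\sqrt{1-\beta}\,\mu_0,$$

$$\lambda=(1-\beta)\mu,\qquad\zeta=(1-\beta)\Big(\frac{\mu_0^2}8-\tau\Big)\ge0.$$

We have $\mu\le\sqrt{8\tau/\eta}$, so Proposition 2 applies once $w\ge w_1(\beta)$ and $\ln w\ge8/\eta$. Because $w^{1-\beta}\ge e^{(1-\beta)\tau n}$, the right-hand side of (4) is at least $e^{-\zeta n}$.

For $E\subseteq\Omega_A$, let $W_A(E)$ be the least value of $\sum_je^{-\lambda D(E_j)}$ over families of nonempty subsets of $\Omega_A$ that cover $E$. The function $W_A$ is monotone and subadditive, with $W_A(\emptyset)=0$. Moreover,

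$$W_A(\Omega_A)\ge e^{-\zeta|A|},\qquad W_A(E)\le e^{-\lambda D(E)}\quad(E\neq\emptyset).\tag{5}$$

We now give each node a weight. If $C^\sigma\cap\Omega$ is empty, let $\Phi(\sigma)=0$. Otherwise, consider the distinct nonempty bundles $A$ chosen at the ancestors of $\sigma$, and call the scenarios outside them *free*. The bundles are disjoint, so $C^\sigma\cap\Omega$ is the product of certain sets $E_A^\sigma\subseteq\Omega_A$ and of the sets $\Omega_s$ of the free scenarios. With $n_\sigma$ the number of free scenarios, let

$$\Phi(\sigma)=e^{-\zeta n_\sigma}\prod_AW_A(E_A^\sigma).$$

The weight of an internal node is at most the total weight of its children. For a node of positive weight there are three cases.

- If the branching has $A=\emptyset$, some child has the same set $C^\sigma$ and the same weight.
- If it uses an earlier bundle $A$, the sets of the children cover $E_A^\sigma$, and subadditivity applies.
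- If it uses a new bundle $A$, the factor $e^{-\zeta|A|}$ is at most $W_A(\Omega_A)$ by (5), and subadditivity applies again.

The root has weight $e^{-\zeta S}$. At a leaf of positive weight, combine points attaining each $D(E_A^\sigma)$ with $p_s=\nu_s$ for the free scenarios. The resulting point lies in $\operatorname{conv}(C^\sigma\cap\Omega)\subseteq C^\sigma$. By (1) we have $\sum_AD(E_A^\sigma)\ge\delta S$, and by (5) we have $\Phi(\sigma)\le e^{-\lambda\delta S}$. Hence $\ln N\ge(\lambda\delta-\zeta)S$.

Finally, $H_w(\delta)=\mu_0\delta-\mu_0^2/8+\tau$ and $\mu_0\delta\le2H_w(\delta)$. Using $\sqrt{1-\beta}\ge1-\beta$, we obtain

$$\lambda\delta-\zeta\ge(1-\beta)\big(H_w(\delta)-\beta\mu_0\delta\big)\ge(1-3\beta)H_w(\delta).\qquad∎$$

*Remark 3.* Theorems 1 and 2 do not depend on the dimensions of $x$ and $y_s$, so they also apply to multi-stage problems. Let $x$ contain all decisions through stage $t$. Let $s$ range over the scenario-tree nodes of stage $t+1$, assumed equally likely, and let $y_s$ contain the integer variables in the subtree of $s$. The width then counts subtrees, and **A1** is required of their cost functions.

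## 5. A Matching Construction

We now show that bundling does accelerate the bound at this rate when the relaxed recourse costs have kinks. We use only split disjunctions, $\pi y_A\le\pi_0$ or $\pi y_A\ge\pi_0+1$, with integral $(\pi,\pi_0)$.

**A2.** Each $\varphi_s$ equals $+\infty$ unless $y_s\in[0,1]^m$. There are numbers $z_0$ and $\gamma>0$, and nonconstant rational affine functions $\ell_s$, such that $|\ell_s|\ge\gamma$ on $\{0,1\}^m$ and

$$F(x,y)\ge z_0+\frac1S\sum_s|\ell_s(y_s)|\qquad\forall(x,y).$$

For example, suppose that the first stage is fixed, the recourse is binary, and each $\varphi_s$ is a rational polyhedral function with a unique, fractional minimizer. Then **A2** holds for some $\gamma>0$. Indeed, $\varphi_s$ grows linearly away from its minimizer, so we can take a small affine function that vanishes there and at no binary point.

We need two standard facts about independent uniform signs $\varepsilon_1,\dots,\varepsilon_w$. They follow from the contraction principle and Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Theorem 4.4 and Lemma 8.1). For $g>0$, write $q(g)=\mathbb P(\sum_s\varepsilon_s\ge g)$.

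(i) If $|b_s|\ge\gamma$ for all $s$, then $\mathbb P(\sum_s\varepsilon_sb_s\ge\gamma g)\ge q(g)/2$.

(ii) For each $\eta>0$ there are $k_1,k_2>0$ such that $q(g)\ge\exp(-(1+\eta)g^2/(2w))$ whenever $k_1\sqrt w\le g\le k_2w$.

**Theorem 3.** *For each $m$ and $\eta\in(0,1)$ there are $w_2$ and $\delta_0>0$ with the following property. Consider problem $\mathcal P$ satisfying **A2**. Let $w\ge w_2$ divide $S$, and let $0<\delta\le\delta_0$. Then some $w$-bundled tree of split disjunctions satisfies $z(\mathcal T)\ge z_0+2\gamma\delta$ and*

$$\ln N\le(1+\eta)\,S\,H_w(\delta)+(m+1)w.$$

*Proof.* Partition the scenarios into $S/w$ bundles of size $w$. Let $\delta_0=\min\{k_2/2,1/4\}$, and set

$$g=\max\{\sqrt{2w\ln w},\,2\delta w\},\qquad J=\lceil2\delta S/g\rceil\le S/w,\qquad M=\lceil2mw/q(g)\rceil.$$

For large $w$, fact (ii) applies and $g\le w/2$, so

$$\ln M\le(1+\eta)\Big(\ln w+\frac{g^2}{2w}\Big)\le w.\tag{6}$$

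For a bundle $A$, draw $M$ independent sign vectors $\varepsilon^j$ and consider the inequalities

$$\sum_{s\in A}\varepsilon_s^j\,\ell_s(y_s)\ge\gamma g,\qquad j=1,\dots,M.\tag{7}$$

By fact (i), a given binary $y_A$ violates all of them with probability at most $(1-q(g)/2)^M\le e^{-mw}$. There are $2^{mw}$ such points. We can therefore fix the signs so that each binary $y_A$ satisfies at least one inequality. This is the usual random construction of covering codes (Cohen et al., 1997).

Scale inequality $j$ to the form $\pi_jy_A\ge r_j$ with $\pi_j$ integral. For $j=1,\dots,M$ in turn, branch on

$$\pi_jy_A\ge\lceil r_j\rceil\qquad\text{or}\qquad\pi_jy_A\le\lceil r_j\rceil-1.$$

Call the first child an *exit*, and continue in the second. The node reached after all $M$ splits contains no binary $y_A$. Branching there on the $mw$ variables of the bundle produces $2^{mw}$ infeasible leaves.

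At every exit, repeat the procedure with the next bundle, until $J$ bundles have been used. Each final exit satisfies one inequality (7) for each of these bundles. By **A2**, its value is at least $z_0+\gamma Jg/S\ge z_0+2\gamma\delta$. The number of leaves is

$$N=M^J+2^{mw}(1+M+\dots+M^{J-1})\le e^{mw}M^J.$$

For either value of $g$, we have $(2\delta/g)(\ln w+g^2/(2w))=H_w(\delta)$. Thus (6) gives $J\ln M\le(1+\eta)SH_w(\delta)+w$. ∎

**An Example** Consider a continuous first stage and the costs

$$\varphi_s(x,y)=\psi_s(x)+|2y-1|,\qquad y\in[0,1],\tag{8}$$

where the $\psi_s$ are polyhedral convex functions whose average has a finite minimum $z_0$. The recourse decides whether to order a batch of two units against a demand of one, with unit penalties for surplus and shortage. The root bound is $z_0$ and the optimal value is $z_0+1$.

Assumption **A1** holds with $\bar y_s=1/2$, $\bar z=z_0$ and $L=2$. Assumption **A2** holds with $\gamma=1$. The targets of Theorems 2 and 3 therefore coincide, and $2\delta$ is the fraction of the gap that is closed.

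**Corollary 1.** *For problem (8), let $N^\star$ be the least number of leaves of a $w$-bundled tree with $z(\mathcal T)\ge z_0+2\delta$. Suppose that $w\to\infty$, $\delta\to0$ and $SH_w(\delta)/w\to\infty$, with $w$ dividing $S$. Then*

$$\ln N^\star=(1+o(1))\,S\,H_w(\delta),$$

*both for split disjunctions and for arbitrary convex disjunctions. Allowing all trees of width $w$ reduces this exponent by a factor of at most $O(\sqrt{\ln w})$.*

*Proof.* The first statement combines Theorems 2 and 3. For the second, use Theorem 1 when $2\delta^2\le\ln w/w$. Otherwise $H_w(\delta)\le4\delta^2$, and (3) applies. ∎

In this regime, bundles reach the unrestricted exponent $2\delta^2$ of (3) exactly when $\ln w/w=o(\delta^2)$. The bundle size must therefore grow faster than $\delta^{-2}\ln(1/\delta)$.

*Remark 4.* Theorem 2 cannot be proved from the covering property of the leaves alone. In problem (8), let $w$ be a large divisor of $S$, let $\delta\le1/(2\sqrt w)$, and put $J=\lceil2\delta S/\sqrt w\rceil$. Impose one random inequality (7), with $g=\sqrt w$, on each of $J$ bundles. The resulting set has relaxation value at least $z_0+2\delta$.

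By the central limit theorem, this set contains a given binary point with probability at least $10^{-J}$. Hence some $S\cdot10^J$ such sets cover $\{0,1\}^S$, and the logarithm of this number is at most $5\delta S/\sqrt w+\ln(10S)$. The order $\sqrt w$ is thus exact for covers, and the extra factor $\sqrt{\ln w}$ is the cost of arranging the sets in a bundled tree.

## 6. Conclusion

We have determined how far scenario bundling can improve the branching in single-tree methods such as PH-BAB. Under Lipschitz recourse, the lower bound gained per unit of $\ln N$ is at most of order $(L/S)\sqrt{w/\ln w}$, and for large $w$ neither this order nor its constant can be improved. A method that is to close a fixed part of the recourse gap with a number of nodes subexponential in $S$ must leave the model of §2, for instance by solving integer subproblems separately.

Two questions remain open. For trees with overlapping disjunctions, our bounds differ by a factor of order $\sqrt{\ln w}$. We also do not know whether split disjunctions can avoid the additive term $(m+1)w$ in Theorem 3, which matters once $w$ is comparable to $\ln N$.
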